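# Online Prediction in Sub-linear Space with a Leaderboard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Zhang showed that a learner with little memory can have low regret even though it cannot identify the leading expert. We determine how much such a learner gains when the leaders are given to it for free.

There are $n$ experts, $T$ days and $S\ge\operatorname{polylog}(nT)$ bits of memory. A daily leaderboard lists the best $k\ge1$ experts with their cumulative losses. We prove that the optimal regret against an oblivious adversary is
$$\min\Big\{T,\ \Big(1+\frac{n}{kS}\Big)^{1/4}\sqrt T\Big\}$$
up to factors polylogarithmic in $nT$. The lower bound holds for algorithms that read the whole loss vector, even if they see the leaderboard of every past interval.

We also consider an adaptive adversary that observes past actions and breaks ties on the board. Over sufficiently long polynomial horizons, $\widetilde\Theta(\sqrt{n/k})$ bits are necessary and sufficient for regret $T/50$ against it.

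## 1 Introduction

In the experts problem, a learner follows one of $n$ experts on each of $T$ days and then observes the losses of all of them. Its regret is its total loss minus that of the best expert. Multiplicative weights (MWU) attains the optimal regret $O(\sqrt{T\log n})$ by keeping a counter for every expert [AHK12].

Srinivas, Woodruff, Xu and Zhou [SWXZ22] asked what is possible with $S\ll n$ bits and proved a regret lower bound of order $\sqrt{nT/S}$. Peng and Zhang [PZ23] gave the first algorithm with sub-linear regret and sub-linear space on arbitrary oblivious inputs. Peng and Rubinstein [PR23] then matched the lower bound up to logarithmic factors.

A central message of [PZ23] concerns the *leader*, the expert with the smallest loss so far. Classical algorithms follow a perturbed or regularized leader. Identifying the leader takes $\Omega(n)$ bits, yet low regret does not. This leaves open whether the extra regret of a small-space learner comes from its ignorance of the leader. For the hard instance of [SWXZ22] it does: the losses there are i.i.d., and following the leader has regret $O(\sqrt{T\log n})$. We ask:

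> *How far can the memory-regret trade-off be improved if the leading experts are announced for free?*

We answer this question up to logarithmic factors.

### 1.1 Our results

Each morning the learner sees a *top-$k$ leaderboard*, which lists the $k$ experts of smallest cumulative loss together with those losses. Reading the board and the loss vector costs no memory. Ties are broken by the adversary. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in $nT$.

**Theorem 1.1** (Informal, see Theorems 4.1 and 5.1). *Let $1\le k\le n$ and $S\ge\operatorname{polylog}(nT)$. With $S$ bits and a top-$k$ leaderboard, the optimal expected regret against an oblivious adversary is*
$$\widetilde\Theta\Big(\min\Big\{T,\ \Big(1+\frac n{kS}\Big)^{1/4}\sqrt T\Big\}\Big).$$
*The lower bound holds even if the learner sees the top-$k$ leaderboard of every interval of past days.*

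For $T\ge n$, the theorem has the following consequences.

- A free leader reduces the price of small memory from $(n/S)^{1/2}$ to $(n/S)^{1/4}$, and no further. Regret $\widetilde O(\sqrt T)$ still requires $\widetilde\Omega(n)$ bits.
- The board size and the memory multiply. Taking $k=S=\sqrt n$ gives regret $\widetilde O(\sqrt T)$. If either is reduced to polylogarithmic size, the optimal regret becomes $\widetilde\Theta(n^{1/8}\sqrt T)$.

The board is worth less against adaptive adversaries. A *black-box* adversary sees the learner's past actions.

**Theorem 1.2** (Informal, see Theorems 4.2 and 6.1). *Let $T$ be polynomial in $n$ and at least $\sqrt{n/k}\cdot\operatorname{polylog}(n)$. With a top-$k$ leaderboard, $\widetilde\Theta(\sqrt{n/k})$ bits are necessary and sufficient for expected regret $T/50$ against a black-box adversary that also breaks ties.*

The threshold without a board is $\widetilde\Theta(\sqrt n)$ [PR23], so a single leader saves at most logarithmic factors here. For the *strong* adversary of [PZ23], which sees the current mixed strategy, the known counting argument extends directly (Proposition 6.4). The table summarizes these results for long polynomial horizons.

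| Adversary | Quantity | No board | Top-$k$ board |
|---|---|---|---|
| Oblivious | regret with $S\ge\operatorname{polylog}(n)$ bits | $\widetilde\Theta((1+n/S)^{1/2}\sqrt T)$ | $\widetilde\Theta((1+n/(kS))^{1/4}\sqrt T)$ |
| Black-box | bits for small constant average regret | $\widetilde\Theta(\sqrt n)$ | $\widetilde\Theta(\sqrt{n/k})$ |
| Strong | bits for small constant average regret | $\widetilde\Theta(n)$ | $\widetilde\Theta(n)$ if $k=o(n/\log n)$ |

### 1.2 Technical overview

We ignore logarithmic factors in this overview.

**Following a few leaders.** We start from a dichotomy of Hazan and Koren [HK16]. Either at most $m$ distinct experts ever lead, or a random sample of $n/m$ experts contains one of the last $m$ leaders. The algorithm of [PR23] competes with the sample at cost $\sqrt{nT/(mS)}$. The difficulty is to compete with $m$ leaders without storing them.

We keep polylogarithmically many registers, each holding the most recent leader from a random set. We show that some schedule with $O(m)$ switches among the registers keeps up with the minimum cumulative loss. Tracking that schedule costs $\sqrt{mT}$. The two costs balance at $m=\sqrt{n/S}$.

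**From one leader to $k$.** The leader of a random set of $n/k$ experts always appears on the top-$k$ board. Running the previous algorithm on this set gives one virtual expert that is nearly as good as everyone off the board. After we give it a head start, MWU puts negligible weight off the board, and the board supplies the remaining weights.

**The oblivious lower bound.** We divide time into $m$ epochs and plant about $m$ experts that drift ahead of the others. In each epoch a few of them are released: their drift stops and their variance increases. The luckiest released experts stay ahead of all unreleased ones. The board therefore names only experts with no future advantage.

To profit from the drift, the learner must find an unreleased expert. It carries at most $mS$ bits across epoch boundaries in total, and we show that only an $m/n$ fraction of this information concerns planted experts. It therefore fails when $m^2S\ll n$, and its regret is $\sqrt{mT}$.

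**The adaptive lower bound.** As in [PR23], the adversary keeps about $\sqrt n$ special experts and spoils those that are played. Two obstacles remain. The learner has had a long time to study the special experts, and it can influence the board and use it as extra storage.

We limit that storage by periodically rounding all scores. In each round we also make a fresh random tenth of the special experts behave like ordinary ones. These *ghosts* have no effect on the round, so a union bound shows that the learner pays little attention to them. A change of measure transfers this conclusion to the other special experts.

### 1.3 Compared with Peng & Rubinstein and Hazan & Koren

**Lower bound.** The oblivious and black-box bounds of [SWXZ22, PR23] concern learners without a board. Hazan and Koren [HK16] prove that $\Omega(\sqrt n)$ time is needed for small constant average regret when an optimization oracle is available. Their instance also reveals hidden experts in succession. However, their bound counts oracle calls, so it does not constrain a learner that reads all losses. We know of no earlier memory lower bound for learning with announced leaders.

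**Upper bound.** Given the leader, the algorithm of [HK16] has regret $\widetilde O(n^{1/4}\sqrt T)$ and stores about $\sqrt n$ experts. With that much memory, [PR23] achieves the same regret with no leader. Theorem 1.1 attains this regret in polylogarithmic space, and attains $\widetilde O(n^{1/8}\sqrt T)$ with $\sqrt n$ bits.

### 1.4 Related work

**Experts with bounded memory.** Further results include improved oblivious trade-offs [ACNS23], deterministic and robust algorithms [WZZ23], and sliding-window guarantees [BGW+26].

**Few leaders.** Gofer, Cesa-Bianchi, Gentile and Mansour [GCGM13] study regret in terms of the number of distinct leaders, without memory constraints. The rate $\sqrt{mT}$ for $m$ leaders goes back to their work and to [HK16].

**Techniques.** Lemma 2.8 follows the information arguments of [Sha14, BGM+16], and its chain-rule step is analogous to Hellinger subadditivity [Jay09]. The ghosts are a form of symmetrization [VC71]. Our algorithms use isolation by hashing [VV86], two-point sampling [CG89] and Fixed Share [HW98]. Using each copy of an algorithm only once is a standard defense against adaptivity [BJWY22, PR23].

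### 1.5 Organization

Section 2 gives the model and tools. Section 3 treats a single leader, and Section 4 gives the full algorithms. Sections 5 and 6 prove the lower bounds. Section 7 lists open questions.

## 2 Preliminaries

**Notations.** We assume $n,T\ge2$, $S\ge1$ and $1\le k\le n$. Logarithms and mutual information $\mathrm I(\cdot\,;\cdot)$ are in base $e$ unless indicated. Losses $\ell_t(i)\in[0,1]$ are fixed-point numbers that fit in a word of $O(\log(nT))$ bits. We write $L_t(i)=\sum_{s\le t}\ell_s(i)$ and $L_t^*=\min_iL_t(i)$.

### 2.1 Online learning with a leaderboard

**Definition 2.1** (Leaderboard model). A board $\Lambda_t$ lists $k$ experts with the smallest values of $L_t$, in order and with those values. On day $t$, the algorithm starts from an $S$-bit memory state, reads $\Lambda_{t-1}$ and plays $i_t\in[n]$. It then reads $\ell_t$ and writes a new state. Its expected regret is $\mathbb E[\sum_t\ell_t(i_t)-L_T^*]$.

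**Definition 2.2** (Adversaries).

- An *oblivious* adversary fixes all losses and boards in advance.
- A *black-box* adversary may choose $\ell_t$, and break the ties in $\Lambda_{t-1}$, using $i_1,\dots,i_{t-1}$.
- Against a *strong* adversary, the algorithm announces a distribution $p_t$. The adversary then chooses $\ell_t$, and the algorithm pays $\langle p_t,\ell_t\rangle$.

Our algorithms have query access to the day's board and loss vector, and are charged for all working memory and stored seeds. Our lower bounds allow unlimited computation within a day, a free clock and a free random string. Only Theorem 6.1 relies on adversarial tie-breaking.

**Lemma 2.3** (Cloning). *Against an oblivious or black-box adversary, a regret lower bound for $\lfloor n/k\rfloor$ experts with top-1 boards implies the same bound for $n$ experts with top-$k$ boards.*

*Proof.* Replace each expert by at least $k$ identical, consecutively numbered copies. List the first $k$ copies of the leader on the board. An algorithm for this instance simulates one for the original instance with the same memory and regret. ∎

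### 2.2 Algorithmic and mathematical tools

Below, $C$ denotes a sufficiently large absolute constant.

**Experts in small space.** Theorem 1.1 of [PR23] applies to sufficiently large $n,T$ and $\operatorname{polylog}(nT)\le S\le n$. It gives an $S$-space algorithm with regret $\widetilde O(\sqrt{nT/S})$ against an oblivious adversary, with probability $1-(nT)^{-\omega(1)}$. We use it in the following form.

**Lemma 2.4** ([PR23]). *For $S\ge C\log^C(nT)$, there is an $S$-bit algorithm that uses no board and has the following guarantee on each fixed input. With probability $1-O(1/T)$, its regret on every prefix is $\widetilde O(\sqrt{T(1+n/S)})$.*

To obtain this form, duplicate experts if $n$ is too small and leave surplus memory unused. Bounded $T$ is trivial. For a given prefix, replace the later losses by zero, and then take a union bound over prefixes.

**Tracking a schedule.** A *schedule* over $P$ procedures partitions a prefix of the days into segments and follows one procedure on each segment.

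**Lemma 2.5** (Fixed Share [HW98]). *For $r\le T$, there is an algorithm using $O(P\log(nPT))$ bits that follows one procedure per day. With probability $1-1/T$, on every prefix its loss exceeds that of every schedule with at most $r$ segments by at most $O(\sqrt{rT\log(PT)})$.*

*Proof.* We include the proof to account for precision. Keep a distribution $w_t$, initially uniform, whose entries are positive multiples of $1/(PT)$. Play from $w_t$. To update it, normalize the weights $w_t(j)(1-\eta\ell_t(j))$, multiply by $1-1/T$, and round up to the grid. Give the leftover mass to the first procedure. For $\eta\le1/2$,
$$\eta\big(\langle w_t,\ell_t\rangle-\ell_t(j)\big)\le\log\frac{w_{t+1}(j)}{w_t(j)}+\eta^2+\frac2T .$$
Summing along the schedule bounds the expected excess loss by $(r\log(PT)+2)/\eta+\eta T$. Optimize $\eta$ over powers of two, and apply Azuma's inequality to each prefix. ∎

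**Sampling with a short seed.** Fix a prime $p\in[2n,4n]$ and regard $[n]$ as a subset of $\mathbb F_p$.

**Lemma 2.6** (Hitting lists). *For $d\in[n]$, there is a random list $Q$ of $O((n/d)\log(nT))$ experts that meets any fixed set of $d$ experts with probability at least $1-(nT)^{-4}$. Its entries can be computed from a seed of $O(\log^2(nT))$ bits.*

*Proof.* For uniform $a,b\in\mathbb F_p$, list the points $az+b$ for $z=1,\dots,\lceil p/d\rceil$. They are uniform and pairwise independent. The number that fall in the fixed set has mean $\mu\ge1$ and second moment at most $\mu^2+\mu$. It is therefore positive with probability at least $1/2$. Concatenate $O(\log(nT))$ independent lists, and replace points outside $[n]$ by expert 1. ∎

**Random walks.** Let $U_b$ be a sum of $b$ independent uniform signs.

**Lemma 2.7.** *There is an absolute constant $\kappa\ge2$ such that:*

1. *If $b\ge4$ and $J\subseteq[0,2\sqrt b]$ is a closed interval of length $\sqrt b$, then $\Pr[U_b\in J]\ge1/\kappa$.*
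2. *If $b\ge1$, then $\Pr[U_b\ge\sqrt b]\ge1/\kappa$.*
3. *If $b\ge0$, then $\max_x\Pr[U_b=x]\le1/\sqrt{b+1}$.*

The first two claims follow from the central limit theorem for large $b$. For the remaining $b$, the events are nonempty and have probability at least $2^{-b}$. The third is the usual bound on the central binomial coefficient.

**Information inequalities.** Suppose $X(1),\dots,X(n)$ are independent given $Y$, and $M$ takes at most $2^S$ values. The chain rule gives
$$\sum_i\mathrm I(X(i);M\mid Y)\le S. \tag{1}$$
Both main lower bounds combine (1) with the next lemma.

**Lemma 2.8** (Change of measure). *Let $\mathbb P,\mathbb P'$ be two laws for finitely valued variables $M_0,X_1,M_1,\dots,X_r,M_r$, and write $M_{<j}=(M_0,\dots,M_{j-1})$. Suppose that $M_0$ has the same law under both, and that for every $j$:*

1. *Given $M_{<j}$, the variable $X_j$ is uniform under $\mathbb P$. Under $\mathbb P'$ it has density at most $\beta$ with respect to the uniform law.*
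2. *The law of $M_j$ given $(M_{<j},X_j)$ is the same under both.*

*Then every function $u=u(M_0,\dots,M_r)\in[0,1]$ satisfies*
$$\mathbb E_{\mathbb P'}[u]\le3\,\mathbb E_{\mathbb P}[u]+2\beta^2\sum_{j=1}^r\mathrm I_{\mathbb P}(X_j;M_j\mid M_{<j}).$$

*Proof.* Let $f_j$ be the density in the first assumption, taking $f_j=1$ on histories that are impossible under $\mathbb P'$. By the second assumption, the ratio of the two conditional probabilities of $M_j$ is
$$\rho_j=\mathbb E_{\mathbb P}[f_j(X_j)\mid M_{\le j}].$$
The function $f_j$ lies in $[0,\beta]$ and has uniform mean 1. Hence $|\rho_j-1|$ is at most $\beta$ times the total variation distance between the uniform law and the $\mathbb P$-law of $X_j$ given $M_{\le j}$. Pinsker's inequality gives
$$\mathbb E_{\mathbb P}(\rho_j-1)^2\le\tfrac12\beta^2\,\mathrm I_{\mathbb P}(X_j;M_j\mid M_{<j}).$$

Let $\phi(z)=\frac{(z-1)^2}{z+1}=z-3+\frac4{z+1}$. For $z,\rho\ge0$,
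$$\phi(z\rho)-\phi(z)-z\phi'(z)(\rho-1)=\frac{4z^2(\rho-1)^2}{(1+z)^2(1+z\rho)}\le4(\rho-1)^2 .$$
Apply this with $z=\rho_1\cdots\rho_{j-1}$ and $\rho=\rho_j$. The linear term has mean zero because $\mathbb E_{\mathbb P}[\rho_j\mid M_{<j}]=1$. Thus the likelihood ratio $Z=\rho_1\cdots\rho_r$ satisfies
$$\mathbb E_{\mathbb P}\,\phi(Z)\le4\sum_j\mathbb E_{\mathbb P}(\rho_j-1)^2.$$
Finally, $Z\le3+\phi(Z)$ and $\phi\ge0$, so $\mathbb E_{\mathbb P'}[u]=\mathbb E_{\mathbb P}[Zu]\le3\mathbb E_{\mathbb P}[u]+\mathbb E_{\mathbb P}\,\phi(Z)$. ∎

## 3 The building block

In this section and the next, we allow arbitrary word-sized initial losses, so that $L_t(i)=L_0(i)+\sum_{s\le t}\ell_s(i)$. We compare the learner with $L_t^*-L_0^*$. This is the usual benchmark when $L_0=0$, and it will let us restart the algorithm in Section 4.3.

For now the learner is told only the name of a leader $a_t\in\arg\min_iL_t(i)$ after each day.

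**Theorem 3.1.** *For $S\ge C\log^C(nT)$, there are an $S$-bit algorithm and a bound $R=\widetilde O((1+n/S)^{1/4}\sqrt T)$ with the following guarantee on every fixed input. With probability $1-O(1/T)$, for all $t\le T$, its loss on the first $t$ days is at most $L_t^*-L_0^*+R$.*

### 3.1 The single-leader algorithm

A *register* has a fixed set $H\subseteq[n]$ and holds one expert, initially expert 1. Whenever it learns that $a_t\in H$, it replaces its content by $a_t$. Each day it plays the expert it holds.

> **Algorithm 1 (OneLeader).** Set $m=\lceil\sqrt{n/S}\rceil$.
>
> 1. For each $j\ge0$ with $2^j\le p$, create $\Theta(\log^2(nT))$ independent registers. Each uses $H=\{i:(ai+b)\bmod p<2^j\}$ with uniform $a,b\in\mathbb F_p$.
> 2. Draw a hitting list $Q$ with $d=m$. Run the algorithm of Lemma 2.4 on $Q$ with $S/2$ bits.
> 3. Run Fixed Share with $r=2m+2$ over the registers and the procedure of step 2.

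If $2m+2>T$, we may take $R=T$ and there is nothing to prove. We assume otherwise.

### 3.2 Analysis of the single-leader algorithm

**Memory bound.** There are $O(\log^3(nT))$ registers. Their contents, seeds and weights take $O(\log^4(nT))$ bits. Together with step 2, this is at most $S$.

**Regret bound.** Let $I$ be a nonempty interval of days, let $D=\{a_t:t\in I\}$, and put $d=|D|$. For $a\in D$, let $x(a)-1$ be the number of distinct leaders in $I$ before the first occurrence of $a$. Let $y(a)-1$ be the number after its last occurrence.

Set $\alpha=1/\log_2(n+1)$. Call $a$ a *splitter* of $I$ if
$$x(a)^{1+\alpha}+y(a)^{1+\alpha}\le(d+1)^{1+\alpha}.$$

**Lemma 3.2** (Splitters). *With probability $1-O(1/T)$, every nonempty interval has a splitter $a$ and a register with $H\cap D=\{a\}$.*

*Proof.* Both $x$ and $y$ are bijections from $D$ to $[d]$. The $j$-th smallest of $d$ independent uniform points in $[0,1]$ has mean $j/(d+1)$. Jensen's inequality therefore gives
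$$\frac1d\sum_{j=1}^d\Big(\frac j{d+1}\Big)^{1+\alpha}\le\int_0^1z^{1+\alpha}\,dz=\frac1{2+\alpha}.$$
By Markov's inequality, at most a $2/(2+\alpha)$ fraction of $D$ fails to be a splitter. So there are at least $\alpha d/3$ splitters.

Choose $j$ such that $\pi=2^j/p$ lies in $(\frac1{4d},\frac1{2d}]$. For each $a\in D$, pairwise independence gives
$$\Pr[H\cap D=\{a\}]\ge\pi-(d-1)\pi^2\ge\frac1{8d}.$$
These events are disjoint, so each register with this $j$ succeeds with probability at least $\alpha/24$. Independent repetition and a union bound over at most $T^2$ intervals finish the proof. ∎

**Lemma 3.3** (Cover). *On the event of Lemma 3.2, every interval with $d$ distinct leaders can be partitioned into at most $2d+1$ segments with the following property. On each segment $[s,t]$, some register has loss at most $L_t^*-L_{s-1}^*+1$.*

*Proof.* We prove the bound $(d+1)^{1+\alpha}-1$ by induction on $d$. This suffices because $(d+1)^\alpha\le2$. The empty interval needs no segments.

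Otherwise, take the splitter $a$ and the register from Lemma 3.2. Let $s$ and $t$ be the first and last occurrences of $a$ in the interval. The register plays $a$ on days $s+1,\dots,t$. Its loss on $[s,t]$ is therefore at most
$$1+L_t(a)-L_s(a)=1+L_t^*-L_s^*\le1+L_t^*-L_{s-1}^*.$$
The parts before $s$ and after $t$ have $x(a)-1<d$ and $y(a)-1<d$ distinct leaders. By induction, the total number of segments is at most
$$1+(x(a)^{1+\alpha}-1)+(y(a)^{1+\alpha}-1)\le(d+1)^{1+\alpha}-1.\qquad∎$$

*Proof of Theorem 3.1.* Fix $t$. If $[1,t]$ has fewer than $m$ distinct leaders, set $v=0$. Otherwise, consider the shortest suffix of $[1,t]$ with $m$ distinct leaders. By Lemma 2.6, $Q$ contains $a_v$ for some day $v$ in this suffix. This holds for all $t$ simultaneously with probability $1-O(1/T)$.

When $v>0$, expert $a_v$ loses $L_v(a_v)-L_0(a_v)\le L_v^*-L_0^*$ on the first $v$ days. By Lemma 2.4, the procedure of step 2 exceeds this by at most
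$$\widetilde O\Big(\sqrt{T(1+n/(mS))}\Big)=\widetilde O(\sqrt{mT}).$$

The interval $[v+1,t]$ has at most $m$ distinct leaders. Follow step 2 through day $v$, and then follow the registers given by Lemma 3.3. This schedule has at most $2m+2$ segments. The bounds telescope, so its loss is at most
$$L_t^*-L_0^*+2m+1+\widetilde O(\sqrt{mT}).$$
Fixed Share adds $\widetilde O(\sqrt{mT})$. Since $m\le T$, the theorem follows. ∎

## 4 Full algorithm and analysis

**Theorem 4.1** (Oblivious upper bound). *For $S\ge C\log^C(nT)$, there is an $S$-bit algorithm with a top-$k$ leaderboard whose expected loss on every fixed input is at most*
$$L_T^*-L_0^*+\widetilde O\Big(\Big(1+\frac n{kS}\Big)^{1/4}\sqrt T\Big).$$

### 4.1 Full algorithm

For a list $Q$, write $L_t^Q=\min_{i\in Q}L_t(i)$. If $Q$ meets $\Lambda_t$, then the highest board entry belonging to $Q$ is a leader of $Q$. In that case every expert off the board has $L_t(i)\ge L_t^Q$.

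> **Algorithm 2 (Leaderboard).** Set $\eta=\sqrt{\log(nT)/T}$.
>
> 1. Draw a hitting list $Q$ with $d=k$. Run OneLeader on its entries with $S/2$ bits, announcing the highest board entry in $Q$ as the leader. Let $R$ be the bound of Theorem 3.1 for this run.
> 2. Treat the run as a virtual expert $\star$ with initial loss $L_0(\star)=L_0^Q-R-\log(nT)/\eta$. Maintain its cumulative loss $L_t(\star)$.
> 3. On day $t$, follow $i\in\Lambda_{t-1}\cup\{\star\}$ with probability proportional to $e^{-\eta L_{t-1}(i)}$.

If $Q$ ever misses the board, the algorithm plays arbitrarily from then on.

### 4.2 Analysis of the full algorithm

*Proof of Theorem 4.1.* Since $|Q|=\widetilde O(n/k)$, we have $R=\widetilde O((1+n/(kS))^{1/4}\sqrt T)$. With probability $1-O(1/T)$, the list meets all of $\Lambda_0,\dots,\Lambda_T$ and the guarantee of Theorem 3.1 holds. Failure contributes $O(1)$ to the expected loss.

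Fix a successful outcome of step 1. For every $t$,
$$L_t(\star)\le L_t^Q-\log(nT)/\eta .$$
Thus the experts off the board have total weight at most $1/T$ times that of $\star$. The distribution in step 3 is within total variation distance $1/T$ of MWU over all of $[n]\cup\{\star\}$.

Let $\Phi_t=\sum_{i\in[n]\cup\{\star\}}e^{-\eta L_t(i)}$. The inequality $e^{-z}\le1-z+z^2$ for $z\ge0$ bounds the expected loss of MWU by $\eta^{-1}\log(\Phi_0/\Phi_T)+\eta T$. Here
$$\Phi_0\le2nT\,e^{\eta(R-L_0^*)},\qquad\Phi_T\ge e^{-\eta L_T^*}.$$
Our expected loss is therefore at most $L_T^*-L_0^*+R+O(\sqrt{T\log(nT)})$.

Outside OneLeader, we store the seed of $Q$ and $O(1)$ words. Membership in $Q$ is tested by enumerating it. For step 3, divide the weights by the largest one and round them to $O(\log(nT))$ bits. Two passes over the board then produce a sample within total variation distance $1/T$, which adds at most 1 to the total expected loss. ∎

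### 4.3 Extension to a black-box adversary

**Theorem 4.2.** *For $\varepsilon\in(0,1)$, there is $W=\widetilde O(\varepsilon^{-2}\sqrt{n/k})$ such that the following holds if $T\ge W$. An algorithm with a top-$k$ leaderboard and $\widetilde O(\varepsilon^{-2}\sqrt{n/k})$ bits has expected regret at most $\varepsilon T$ against every black-box adversary.*

*Proof.* Divide time into windows of $W$ days, the last possibly shorter. In each window, run $W$ fresh independent copies of Algorithm 2 with $\operatorname{polylog}(nT)$ bits each. The cumulative losses at the start of the window serve as initial losses. On the $b$-th day of the window, play the decision of copy $b$.

A copy has no effect on the interaction before its day. Given the past and the adversary's coins, $i_t$ therefore has the law $p_t$ that Algorithm 2 would produce on the realized prefix of the window. Our expected loss is $\mathbb E\sum_t\langle p_t,\ell_t\rangle$.

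For each realized input, the sum of $\langle p_t,\ell_t\rangle$ over a window equals the expected loss of Algorithm 2 on that fixed input. By Theorem 4.1, it exceeds the increase of $L^*$ over the window by at most $\widetilde O((n/k)^{1/4}\sqrt W)$. Choose $W$ so that this is at most $\varepsilon W/2$. The increases of $L^*$ telescope, and there are at most $2T/W$ windows. ∎

## 5 Lower bound against oblivious adversary

From now on $L_0=0$. We describe instances by *rewards* $g_t(i)\in[-1,1]$, with losses $\ell_t(i)=(1-g_t(i))/2$. Regret is half the difference in total reward.

We bound the expected regret under a randomized adversary, so we may fix the algorithm's random string. We also define the algorithm arbitrarily, with the same memory, on inputs whose boards are invalid.

**Theorem 5.1** (Oblivious lower bound). *For every $S$-bit algorithm with a top-$k$ leaderboard, there is a fixed input on which its expected regret is*
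$$\Omega\left(\frac{\min\{T,\ (1+n/(kS))^{1/4}\sqrt T\}}{\log^{3/4}(nT)}\right).$$
*This holds with ties broken by index, and even if each morning the algorithm sees the top-$k$ leaderboard of every interval of past days.*

Independent uniform losses in $\{0,1\}$ force regret $\Omega(\sqrt T)$ even on a learner that knows the entire past [CBL06]. Lemma 2.3 also applies to interval boards. It therefore suffices to treat $k=1$, with $n/S$ in place of $1+n/(kS)$.

**Parameters.** Let $\lambda=\log(nT)$ and $q=8\kappa\lambda/n$. Let $\gamma$ be the largest power of two not exceeding $1/(16\sqrt\lambda)$. Put
$$m=\Big\lfloor\min\big\{T/4,\ (24\kappa^3qS)^{-1/2}\big\}\Big\rfloor .$$
If $m=0$, the claimed bound is $O(\sqrt T)$ and we are done. Otherwise $\lambda\ge1$, $mq\le1/2$ and $n\ge192\kappa^4\lambda$.

There are $m$ epochs of $B=\lfloor T/m\rfloor\ge4$ days. Put $h=\sqrt B$. All rewards on the remaining days are zero, and we ignore those days.

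**Hard distribution.** The experts are independent. Expert $i$ draws a release epoch $\theta_i$, which equals each $j\in[m]$ with probability $q$ and equals $\infty$ otherwise. Call the expert *planted* if $\theta_i<\infty$ and *ordinary* otherwise. Its rewards in epoch $e$ are generated from signs $\sigma_t(i)\in\{\pm1\}$ as follows.

- **Ordinary** ($\theta_i=\infty$). The signs are fresh and uniform, and $g_t(i)=\gamma\sigma_t(i)$.
- **Hidden** ($e<\theta_i<\infty$). Again $g_t(i)=\gamma\sigma_t(i)$. Given the earlier signs, the $B$ signs of the epoch are uniform subject to $\sum_{t\le eB}\sigma_t(i)\in[eh,(e+1)h]$.
- **Released** ($\theta_i\le e$). The signs are fresh and uniform, and $g_t(i)=\sigma_t(i)$.

In a hidden epoch, the constraint confines the sum of that epoch's signs to an interval $J\subseteq[0,2h]$ of length $h$. By Lemma 2.7, the signs have conditional density at most $\kappa$ with respect to the uniform law. Over $d$ consecutive hidden epochs, they sum to a value in $[(d-1)h,(d+1)h]$.

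We first show that the boards name only released experts.

**Lemma 5.2** (Leaders are released). *With probability at least $1-(nT)^{-4}$, both of the following hold.*

1. *On every nonempty interval ending in epoch $e$, every expert of maximum reward has $\theta_i\le e$.*
2. *Some expert has total reward at least $\gamma mh$.*

*Proof.* Write $\sigma_I(i)=\sum_{t\in I}\sigma_t(i)$. Consider three events.

- (a) $|\sigma_I(i)|\le4\sqrt{\lambda|I|}$ for every expert and every interval $I$ within one epoch.
- (b) The same bound holds for every ordinary expert and every interval.
- (c) For every $j\in[m]$ and every nonempty interval $I$ within epochs $j,\dots,m$, some expert with $\theta_i=j$ has $\sigma_I(i)\ge\sqrt{|I|}$.

By Hoeffding's inequality and the density bound, each instance of (a) or (b) fails with probability at most $2\kappa e^{-8\lambda}$. Each instance of (c) fails with probability at most $(1-q/\kappa)^n\le e^{-8\lambda}$. The total failure probability is at most $(4\kappa+1)(nT)^{-5}\le(nT)^{-4}$. Assume that all three events hold.

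Let $I$ end in epoch $e$. By (c), an expert released in epoch 1 earns at least $\sqrt{|I|}$ on $I$. By (b), this is strictly more than any ordinary expert earns. If $I$ meets at most two epochs, then by (a) it is also strictly more than any expert hidden in epoch $e$ earns, since $8\gamma\sqrt\lambda\le1/2$.

Otherwise, $I$ consists of two end pieces and $d\ge1$ full epochs between them. An expert hidden in epoch $e$ earns at most
$$\gamma h(d+1+8\sqrt\lambda).$$
Apply (c) with $j=e-1$ to the part of $I$ in epochs $e-1$ and $e$. The resulting expert earns at least $h$ on this part, and was hidden on the rest of $I$. Its reward on $I$ is at least
$$h+\gamma h(d-2-4\sqrt\lambda).$$
This is strictly larger because $\gamma(3+12\sqrt\lambda)<1$, which proves the first claim.

For the second claim, apply (c) with $j=m$ to the last epoch. The resulting expert earns at least $\gamma(m-1)h+h\ge\gamma mh$ in total. ∎

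Define a *modified run* in which the board of each interval ending in epoch $e$ is computed among the experts with $\theta_i\le e$ only. If there are none, the board shows a fixed symbol. On the event of Lemma 5.2, the modified and true runs agree.

**Lemma 5.3** (Learner's reward). *The algorithm's expected reward in the modified run is at most $\gamma mh/4$.*

*Proof.* Fix a day $t$, and suppose it is the $b$-th day of epoch $e$. The release epochs and the signs before day $t$ determine $i_t$. Given this information, ordinary and released experts have expected reward zero. In particular, the last epoch contributes nothing, so assume $e<m$.

Let $\mathbb P_i$ be the law conditioned on $\theta_i=\infty$, and let $\mathbb P_i'$ be the law conditioned on $e<\theta_i\le m$. Then
$$\mathbb E[g_t(i_t)]=\gamma(m-e)q\sum_i\mathbb E_{\mathbb P_i'}\big[\mathbf 1\{i_t=i\}\,\sigma_t(i)\big]. \tag{2}$$

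Let $M_j$ be the memory after epoch $j$, and let $X_j(i)$ be the vector of signs of expert $i$ in that epoch. Let $Y$ record all release epochs and all signs of all planted experts. Let $Y_{-i}$ be this record with expert $i$ omitted.

Under both $\mathbb P_i$ and $\mathbb P_i'$, the boards through epoch $e$ are the same function of $Y_{-i}$. The rewards in an epoch $j\le e$ are the same function of $Y_{-i}$, $X_j(i)$ and the fresh signs of the other ordinary experts. Define
$$u_i=\mathbb P_i[i_t=i\mid Y_{-i},M_1,\dots,M_{e-1}],$$
regarded as a function of the conditioning variables.

*Step 1: the current epoch.* Under $\mathbb P_i'$, condition on $Y_{-i}$ and on all signs before epoch $e$. This fixes $u_i$ and the interval $J$. The density of $X_e(i)$ is the indicator that its sum lies in $J$, divided by $\Pr[U_B\in J]$.

The event $i_t=i$ depends on $X_e(i)$ only through its first $b-1$ signs. Let $x$ be their sum. Averaging $\sigma_t(i)$ times the density over uniform values of the remaining signs gives
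$$\frac{\Pr[x+1+U_{B-b}\in J]-\Pr[x-1+U_{B-b}\in J]}{2\Pr[U_B\in J]}\le\frac{\kappa}{2\sqrt{B-b+1}} .$$
Indeed, by parity at most one value of $U_{B-b}$ satisfies the first event and not the second, so Lemma 2.7 applies. Under uniform signs, the event $i_t=i$ has probability $u_i$. Therefore
$$\mathbb E_{\mathbb P_i'}\big[\mathbf 1\{i_t=i\}\,\sigma_t(i)\big]\le\frac{\kappa\,\mathbb E_{\mathbb P_i'}[u_i]}{2\sqrt{B-b+1}}. \tag{3}$$

*Step 2: the earlier epochs.* Apply Lemma 2.8 with $M_0=Y_{-i}$, $X_j=X_j(i)$, $r=e-1$ and $\beta=\kappa$. The density bound holds given $Y_{-i}$ and all earlier signs. By averaging, it also holds given $Y_{-i}$ and the earlier memory states. The second assumption of the lemma follows from the description of the boards and rewards above. We obtain
$$\mathbb E_{\mathbb P_i'}[u_i]\le3\,\mathbb P_i[i_t=i]+2\kappa^2\sum_{j<e}\mathrm I_{\mathbb P_i}\big(X_j(i);M_j\mid Y_{-i},M_1,\dots,M_{j-1}\big).$$
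The event $\theta_i=\infty$ is determined by $Y$ and has probability at least $1/2$. Passing to the unconditioned law therefore costs at most a factor of two:
$$\mathbb E_{\mathbb P_i'}[u_i]\le6\Pr[i_t=i]+4\kappa^2\sum_{j<e}\mathrm I\big(X_j(i);M_j\mid Y,M_1,\dots,M_{j-1}\big).$$
Given $Y,M_1,\dots,M_{j-1}$, the vectors $X_j(i)$ are independent: the planted ones are fixed and the ordinary ones are fresh. By (1),
$$\sum_i\mathbb E_{\mathbb P_i'}[u_i]\le6+4\kappa^2mS\le6\kappa^2mS. \tag{4}$$

Combine (2), (3) and (4), and use $\sum_{b=1}^B\frac1{2\sqrt{B-b+1}}\le h$. The total expected reward over all epochs is at most
$$\gamma mh\cdot6\kappa^3qm^2S\le\gamma mh/4.\qquad∎$$

*Proof of Theorem 5.1.* All total rewards lie in $[-T,T]$. By Lemmas 5.2 and 5.3, the expected regret in the true run is at least
$$\tfrac12\Big(\tfrac34\gamma mh-4T(nT)^{-4}\Big)\ge\tfrac14\gamma mh=\Omega\big(\sqrt{mT/\lambda}\big).$$
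Substituting $m=\Theta(\min\{T,\sqrt{n/(S\lambda)}\})$ gives the stated bound. It holds for every random string. Averaging over the string and then choosing an input from the support completes the proof. ∎

## 6 Lower bounds against adaptive adversaries

### 6.1 Black-box adversary

**Theorem 6.1.** *There is an absolute constant $c>0$ such that the following holds. Suppose $T\ge\sqrt{n/k}$ and $S+\log_2(2T+1)\le c\sqrt{n/k}$. Then a black-box adversary that breaks ties can force expected regret at least $T/48$ on every $S$-bit algorithm with a top-$k$ leaderboard.*

By Lemma 2.3, after adjusting $c$, it suffices to treat $k=1$. Let $W=\lfloor c_0\sqrt n\rfloor$ and $N=60W$, where $c_0$ is a small absolute constant chosen below. Taking $c$ much smaller than $c_0$ ensures
$$W\ge\max\{10,\ S,\ \log_2(2T+1)\},\qquad T\ge3W.$$

**Hard distribution.** Fix $N$ disjoint blocks of $\lfloor n/N\rfloor$ experts. From each block $j$, independently draw a uniform *special* expert $v_j$. The *score* of an expert is its cumulative reward.

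Time is divided into rounds of $W$ *contest* days followed by $2W$ *reset* days. Leftover days have zero rewards. In each round, every score will change by exactly $+W$ or $-W$, and non-special scores will always change by $-W$. Distinct scores at the start of a round therefore differ by at least $2W$.

At the start of a round, let $G\subseteq[N]$ index the special experts of maximum score. Put $F=G$ if $|G|<3W$, and $F=\emptyset$ otherwise. Draw a fresh set $A\subseteq[N]$ of *active* indices, including each independently with probability $9/10$.

During the contest some experts are marked as *burned*. Initially these are the $v_j$ with $j\in F$. Contest day $t\in[W]$ proceeds as follows.

1. If $F\ne\emptyset$, announce $v_{\min F}$ with the round's initial maximum score. Otherwise, announce the unburned $v_j$ with the smallest $j\in G\cap A$, with that score plus $t-1$, and burn it.
2. Draw fresh uniform signs $X_t(i)$ for all $i\in[n]$. Burned experts get reward 0. Unburned $v_j$ with $j\in A$ get reward 1. Every other expert $i$ gets $X_t(i)$.
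3. Burn the expert that the algorithm played.

On the reset days, active special experts that were never burned get reward 0. They finish the round with a change of $+W$. Every other expert gets reward $-1$ until its change is $-W$, and then gets 0. Any valid board is shown on these days.

There is one exception. If $F=\emptyset$ and $|G\cap A|<2W$, the round is *void*. Everyone then gets $-1$ on contest days and 0 on reset days, with any valid board.

**Lemma 6.2** (Validity and best expert). *All announcements are valid. In each round, the average score of the special experts rises by at least $W/2$ in expectation.*

*Proof.* Suppose $F\ne\emptyset$. Since $|G|<N$, some special expert is below the maximum, and hence so is every non-special expert. All experts other than the $v_j$ with $j\in G$ start at least $2W$ behind. They cannot catch up during the contest.

Suppose $F=\emptyset$ and the round is not void. At most $2W-2$ experts are burned before any announcement, so an eligible expert exists. It started with the maximum score and has earned 1 on every contest day so far. It is therefore a leader.

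By Hoeffding's inequality, a round is void with probability at most $e^{-W/4}\le1/12$. In other rounds at most $4W$ experts are burned. The expected number of inactive indices is $6W$. Thus the expected number of special experts whose score falls is at most $N/12+4W+6W=N/4$. The others rise by $W$. ∎

**Lemma 6.3** (Learner's reward). *If $c_0$ is small enough, the algorithm's expected reward in each round is at most $W/4$.*

*Proof.* Fix a round. Its *summary* $\omega$ consists of the initial memory state, the set $G$ and the initial maximum score. There are at most $2^{S+N}(2T+1)\le e^{62W}$ summaries. The actual summary may depend on $v=(v_1,\dots,v_N)$, but $A$ is independent of both.

For every triple $(\omega,A,v)$, define a contest by rules 1–3, ignoring the exception for void rounds. If rule 1 finds no eligible expert, announce a fixed symbol and burn nobody in that step. The signs are the only randomness in this contest.

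For $j\in A\setminus F$, let $r_j(\omega,A,v)$ be the probability that the algorithm plays $v_j$ while it is unburned. This can happen at most once, and all other plays have mean reward zero. The expected contest reward is thus $\sum_{j\in A\setminus F}r_j\ge0$. Reset days and void rounds give no positive reward, so it suffices to bound the expectation of this sum.

*Step 1: ghosts.* Let $K=[N]\setminus(A\cup F)$ be the set of ghost indices. The rules never refer to $v_j$ for $j\in K$, so the law of the contest does not depend on these positions.

Let $M_t$ be the memory after contest day $t$. For a fixed triple, induction shows that the announcement, the burned set and the play on day $t$ are functions of $M_{<t}$. Define
$$b_i(\omega,A,v)=\min\Big\{1,\ 3\Pr[i\text{ is played}]+8\sum_{t=1}^W\mathrm I\big(X_t(i);M_t\mid M_{<t}\big)\Big\}.$$
These numbers do not depend on the ghost positions. By (1),
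$$\sum_{i=1}^nb_i\le3W+8WS\le11WS. \tag{5}$$

*Step 2: activating one ghost.* Fix $j\in K$, and consider the same contest with every sign $X_t(v_j)$ set to $+1$. By Lemma 2.8 with $\beta=2$, the algorithm plays $v_j$ in it with probability at most $b_{v_j}(\omega,A,v)$.

Couple this contest with the one for $(\omega,A\cup\{j\},v)$ by using the same other signs. They agree until $v_j$ is played or is announced in the latter. If it is announced first, it is burned before it can be played. Hence
$$r_j(\omega,A\cup\{j\},v)\le b_{v_j}(\omega,A,v).$$
Adding $j$ to a possible value of $A$ multiplies its probability by 9. Put $Z_\omega=\sum_{j\in K}b_{v_j}(\omega,A,v)$. Since $A$ is independent of the actual pair $(\omega,v)$,
$$\mathbb E\sum_{j\in A\setminus F}r_j(\omega,A,v)\le9\,\mathbb E[Z_\omega]\le9\,\mathbb E\max_{\omega'}Z_{\omega'}. \tag{6}$$

*Step 3: a union bound over summaries.* Fix a possible summary $\omega'$. We do not condition on its being the actual one, so the $v_j$ keep their independent uniform laws. Condition on $A$ and on the $v_j$ with $j\notin K$, where $K$ is defined from $\omega'$ and $A$.

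All $b_i$ are now fixed, and $Z_{\omega'}$ is a sum of independent variables in $[0,1]$. By (5), its mean is at most
$$\frac{11WS}{\lfloor n/N\rfloor}\le\frac{1320W^3}{n}\le1320c_0^2W=:\mu .$$
It follows that $\mathbb E\,e^{\xi Z_{\omega'}}\le\exp(\mu e^\xi)$ for every $\xi>0$. Summing over summaries and applying Jensen's inequality gives
$$\mathbb E\max_{\omega'}Z_{\omega'}\le\frac{62W+\mu e^\xi}{\xi}.$$
Take $\xi=36\cdot63$, and choose $c_0$ so that $1320c_0^2e^\xi\le1$. The right side is then at most $W/36$, and (6) proves the lemma. ∎

*Proof of Theorem 6.1.* The best final score is at least the average final score of the special experts. By Lemmas 6.2 and 6.3, each round contributes at least $\frac12(W/2-W/4)=W/8$ to the expected regret. There are $\lfloor T/(3W)\rfloor\ge T/(6W)$ rounds. ∎

### 6.2 Strong adversary

For completeness, we apply the counting argument of [PZ23] and [PR23, Theorem 6.11], treating the board as part of the memory.

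**Proposition 6.4.** *If $S+k\log_2(n(T+1))\le n/512$, a strong adversary forces expected regret at least $T/8$ on every $S$-bit algorithm with a top-$k$ leaderboard.*

*Proof.* Draw a uniform subset $V\subseteq[n]$. Give loss 0 to the experts $i\in V$ with $p_t(i)\le16/n$, and loss 1 to all others.

On a fixed day, the memory and the board select $p_t$ from at most $2^{n/512}$ distributions. For each fixed distribution, the mass receiving loss 0 has mean at most $1/2$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $4/n$. Its expected maximum over the family is at most $1/2+\sqrt{8/512}=5/8$. The algorithm therefore loses at least $3T/8$ in expectation.

At most $n/16$ members of $V$ incur loss on any day. Also $|V|\ge n/3$ except with probability $e^{-n/18}\le1/16$. Hence $\mathbb E[L_T^*]\le3T/16+T/16=T/4$. ∎

## 7 Conclusion

Up to logarithmic factors, a free leader removes half of the exponent in the oblivious memory-regret trade-off. Enlarging the board to $k$ entries has the same effect as dividing the number of experts by $k$. This holds both for that trade-off and for the black-box memory threshold. Three questions remain.

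1. For $k>1$, our algorithms use the cumulative losses shown on the board. What is the trade-off when only the ranking is shown?
2. Theorems 4.2 and 6.1 match for constant average regret. What is the optimal dependence on $\varepsilon$? For $k=1$ and long horizons, the bound $\widetilde O(\sqrt n/\varepsilon)$ of [PR23] is better than ours.
3. Does Theorem 6.1 hold when ties must be broken by index?
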